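# The Unsure Option Is Nearly the Cheapest Way to Buy a Label from a Calibrated Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsure option improves the labels returned by a crowd, but the workers who use it must be paid. We ask whether another mechanism could buy the same accuracy for much less. We consider binary tasks, nonnegative payments, and risk-neutral workers who privately know their accuracies and bear a common cost for hidden effort. The distribution of accuracies is known, the requester selects the equilibrium, and costs are compared as the error tends to zero.

When each worker examines at most one task, we determine the least cost over all mechanisms exactly. The unsure option, with double-or-nothing payments, unweighted voting and no gold tasks, is within a factor 1.83 of this cost for every crowd with accuracies in $[0.5,0.9]$. As accuracies approach $1/2$, the worst-case factor lies between 1.385 and 1.387. No such constant exists when cost is the number of workers. When each worker examines up to $k$ tasks, accuracies are at most $(1+\beta)/2$, and $k\beta^2\le1/2$, the worst-case factor is $\Theta(\log(2+k\beta))$.

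## 1 Introduction

A requester who collects labels from a crowd wants to reach a given accuracy with as little money as possible. Workers often know how well they can do a task, so it is natural to let them answer "unsure". Ding and Zhou (2016) identified the trade-off in this design: the remaining labels are better, but unsure answers must be paid, or workers will guess. They counted every answer at unit cost and gave sufficient conditions for the option to improve a cost bound for majority voting. They left open how to combine it with an optimal incentive compatible payment rule.

Behind this problem is the question of whether the unsure option is the right design at all. The requester could also ask for numerical confidence, offer a menu of contracts, run lotteries, or test workers on gold tasks with known labels. There is a statistical reason to expect such designs to be much better. Compressing a confidence report into a few symbols can increase the number of workers needed by an unbounded logarithmic factor (Pensia et al. 2022).

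In this work we show that this loss disappears when cost is the money needed to make workers exert effort. Our workers are risk neutral, know their own accuracies, and cannot be fined. Their accuracies lie in $[1/2,(1+\beta)/2]$ with $\beta<1$. Costs are compared in the limit of small error.

Firstly, for workers who examine one task, we find the exact minimum cost over all mechanisms (Theorem 1). A single confidence threshold is enough to attain it.

Secondly, in the same setting, we prove that the plain unsure mechanism costs at most
$$\frac{104}{75}\Big(1+\log\frac{\operatorname{artanh}\beta}{\beta}\Big)$$
times the minimum, for every crowd (Theorem 2). The constant $104/75<1.387$ cannot be lowered to $1.385$. We also obtain a necessary and sufficient condition for the unsure option to give a large saving (Corollary 1).

Thirdly, we let each worker examine $k\le1/(2\beta^2)$ tasks, which is too few to estimate her accuracy. The worst-case loss of the unsure mechanism is then of order exactly $\log(2+k\beta)$ (Theorem 3).

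Section 2 reviews related work and section 3 gives the model. Sections 4, 5 and 6 prove the three theorems. Section 7 discusses the assumptions, and section 8 concludes.

## 2 Related Work

The unsure option was studied experimentally by Zhong et al. (2015) and theoretically by Ding and Zhou (2016). Our payment rule is the double-or-nothing rule of Shah and Zhou (2015). They characterized multiplicative payments by a no-free-lunch axiom and by the least payment to spammers. These works do not bound from below the money that an arbitrary mechanism needs for a given accuracy.

The closest model is that of Witkowski et al. (2013). Their workers differ in quality, have costly effort, and sort themselves by a threshold under output agreement payments. Dasgupta and Ghosh (2013) and Liu and Chen (2017) also study effort in peer prediction. These papers analyze particular families of mechanisms, whereas our benchmark includes all mechanisms.

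Optimal scoring rules for effort were studied by Li et al. (2022), Papireddygari and Waggoner (2022) and Hartline et al. (2022). The last paper also uses a score that doubles with each correct answer. Their main concern is one agent with a known information structure. Recent work treats the bundling of tasks (Saig et al. 2026), sequential contracts for workers with known parameters (Feldman et al. 2026), and auctions for data of unknown quality (Hu et al. 2026).

With hidden types and hidden actions, a single contract is optimal in certain settings (Gottlieb and Moreira 2022; Alon et al. 2022), while menus and lotteries help in general (Castiglioni et al. 2022; Guruganesh et al. 2023). Our one-task decomposition into thresholds follows the idea of Myerson (1981). Bounding the payment to a guesser resembles the use of e-values by Bates et al. (2022). The new steps are the decomposition for several tasks and the comparison with three-valued answers and unweighted votes.

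The logarithmic loss from quantization is due to Bhatt et al. (2021) and Pensia et al. (2022). The sequential tests we use are those of Wald (1945).

## 3 Problem Formulation

There are $N$ tasks with independent uniform labels $y_v\in\{-1,1\}$. A worker of accuracy $\theta$ has **edge** $b=2\theta-1$. Edges are drawn independently from a known **crowd distribution** $A$ on $[0,\beta]$, where $\beta<1$ and $\Pr(b>0)>0$. Each worker privately knows her edge, so her confidence is calibrated.

A worker may **examine** a task shown to her at cost $1$. She then sees a signal $y_vz$, where $z\in\{-1,1\}$ is independent noise with mean $b$. Examinations and signals are hidden. She can examine each task at most once, and at most $k$ tasks in total. She maximizes expected payment minus expected cost.

A **mechanism** is an almost surely terminating protocol to which the requester commits, together with a Bayes–Nash equilibrium. It may recruit adaptively, exchange arbitrary messages, use lotteries, and test workers on free gold tasks with immediate feedback. It outputs $N$ labels and makes **nonnegative** payments with finite expected total. We even allow the payments to depend on the true labels, which only strengthens our lower bounds.

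**Definition 1.** Let $C_k(\delta)$ be the infimum of the expected payment per task, over all $N$ and all mechanisms with average error probability at most $\delta$. The **optimal price** is
$$P_k=\liminf_{\delta\to0}\frac{C_k(\delta)}{\log(1/\delta)}.$$
The **price** of a family of mechanisms with vanishing error is the limit of the corresponding ratio.

The **unsure mechanism** has a batch size $j\le k$, a threshold $\tau>0$ and an integer margin $h$.

1. Two panels, drawn from separate sequences of workers, handle the same $j$ tasks. Workers are recruited one at a time and see no earlier answers. Each gives answers $a_v\in\{-1,0,1\}$, where $0$ means unsure.
2. A panel's verdict on a task is the first label to lead by $h$ votes. The panel stops when it has $j$ verdicts.
3. A worker is paid $u\prod_v(1+a_v\hat y_v)$, where $\hat y$ is the other panel's verdict. The stake $u$ makes edge $\tau$ indifferent between examining all tasks and examining none.
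4. If the panels agree on all tasks, their verdicts are output. Otherwise the process restarts with new workers.

Thus an agreement doubles the payment, a disagreement cancels it, and an unsure answer leaves it unchanged. Neither gold tasks nor true labels are used.

We need two variants with $j=1$. In the **weighted mechanism**, voters also state their edges, and a vote has weight $\ell(b)=\log\frac{1+b}{1-b}$. In **simple aggregation**, there is no unsure option, and workers who do not examine toss a coin.

Write $\mathbb E[X;B]=\mathbb E[X\mathbb I(B)]$ and
$$r(b)=\frac{\operatorname{artanh}b}{b},\qquad d(b)=b\,\ell(b)=2b^2r(b),$$
$$\eta(\tau)=\Pr(b\ge\tau),\qquad m(\tau)=\mathbb E[b;b\ge\tau],\qquad D(\tau)=\mathbb E[d(b);b\ge\tau].$$
The function $r$ increases from $r(0)=1$, and $d$ is even and convex. Thresholds always range over $\tau>0$ with $\eta(\tau)>0$. We use the following form of Wald's information bound.

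**Lemma 1.** If a mechanism has average error at most $\delta<1/2$, the expected sum of $d(b)$ over all examinations is at least $Nd(1-2\delta)$.

*Proof.* Every worker can secure nonnegative utility, so the expected number of examinations is finite. Fix a task $v$ with error probability $\delta_v$. Consider the record of all edges, signals, messages, outputs and other labels, and its two laws under $y_v=\pm1$.

By the chain rule, the average of the two Kullback–Leibler divergences between these laws is the expected sum of $d(b)$ over examinations of $v$. By data processing and joint convexity, this is at least the divergence between $\mathrm{Bernoulli}(1-\delta_v)$ and $\mathrm{Bernoulli}(\delta_v)$, which is $d(1-2\delta_v)$. Sum over $v$ and use the convexity of $d$. ∎

## 4 Analysis on the Optimal Mechanisms

We first compute the prices of the mechanisms just defined. We then derive constraints that every mechanism obeys.

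**Lemma 2.** For large $h$, each of the three mechanisms has an equilibrium in which workers with $b\ge\tau$ examine all their tasks and report truthfully. The others answer unsure, or toss a coin in simple aggregation. As $h\to\infty$, the unsure mechanism has price $1/\rho(j,\tau)$, where
$$\rho(j,\tau)=\frac{\big((1+\tau)^j-1\big)\,\eta\, d(m/\eta)}{1-\eta+\mathbb E[(1+b)^j;b\ge\tau]}.\tag{1}$$
The weighted mechanism has price at most $(1+m)/(\tau D)$, and simple aggregation has price $(1+m)/(\tau d(m))$. Here $\eta,m,D$ are evaluated at $\tau$.

*Proof.* Consider the unsure mechanism under the stated behavior. On each task, the lead of the true label is a random walk with drift $m$. By the gambler's ruin formula, a verdict is wrong with probability $\epsilon=1/(1+e^{h\ell(m/\eta)})$. The expected number of rounds tends to $1$, and the final error is $(1+o(1))\epsilon^2$.

The first time a walk reaches $+h$, divided by $h$, converges to $1/m$ in $L^1$. A panel's size is at most the maximum of $j$ such times, with equality when all its verdicts are right. Its expected size is therefore $(1+o(1))h/m$.

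Now fix a recruited worker, and put $\zeta_v=y_v\hat y_v$ for the other panel. The vector $\zeta$ is exchangeable. It is independent of the labels, her noise and her recruitment, and her recruitment is independent of the labels. Define
$$F(c_1,\dots,c_j)=\mathbb E\prod_v(1+c_v\zeta_v).$$
Since labels are uniform, her signals reveal nothing about her noise or about $\zeta$. Conditional on what she sees, her expected payment is thus $uF(c)$. Here $c_v=0$ on an unexamined task. On an examined task, $c_v$ is $b$, $0$ or $-b$ according as she reports, withholds or reverses her signal.

As $h\to\infty$, the coefficients of $F$ converge to those of $\prod_v(1+c_v)$. For large $h$, its first and mixed second derivatives are therefore positive on $[-\beta,\beta]^j$. Reporting signals is then optimal, and her payment is convex in the number of examinations. So examining all tasks or none is optimal. With $u=j/(F(\tau,\dots,\tau)-1)$, examining all is optimal exactly when $b\ge\tau$.

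The expected payment per worker tends to $j\eta d(m/\eta)/\rho$. Multiply by $2h/(jm)$ workers per task and divide by $\log(1/\epsilon^2)\sim2h\ell(m/\eta)$. Since $m\ell(m/\eta)=\eta d(m/\eta)$, the result is $1/\rho$.

In both variants the incentives are unchanged, since stated edges do not affect a worker's payment. The payment per worker tends to $(1+m)/\tau$. In the weighted mechanism the lead is a log-likelihood ratio with drift $D$, so $\epsilon\le e^{-h}$. In simple aggregation every worker votes, with mean edge $m$. The same calculation gives the stated prices. ∎

Let $U_k=\inf_{j\le k,\,\tau}1/\rho(j,\tau)$ be the best price of the unsure mechanism.

Now fix an arbitrary mechanism and one worker in it. Suppose she has edge $b$ and follows the equilibrium strategy of edge $s$. Let $g_s(b)$ be her expected payment and $x_s(b)$ her expected number of examinations. These expectations are not conditioned on her being recruited. Write $g(b)=g_b(b)$, $x(b)=x_b(b)$ and $t(b)=\operatorname{artanh}b$.

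**Lemma 3.** For all $s,b$ in a set of $A$-probability one,
$$g(b)-x(b)\ge g_s(b)-x_s(b),\qquad g(b)-x(b)\ge g_s(0).\tag{2}$$
Moreover, on $[0,\beta]$,
$$g_s(b)=\sum_{i=0}^kp_{s,i}(1+b)^i(1-b)^{k-i}\quad\text{with }p_{s,i}\ge0.\tag{3}$$
If $k=1$, then $x_s$ is constant. For every $k$ and $b\ge s$, we have $x_s(b)\le e^{\sqrt k\,(t(b)-t(s))}x(s)$.

*Proof.* The worker can imitate edge $s$. She can also imitate it at no cost, by replacing its signals with fair coins. This gives (2).

Draw in advance the noises $z_1,\dots,z_k$ of her successive examinations. Once her strategy is fixed, $b$ affects the game only through their law
$$\prod_i\frac{1+bz_i}2=\prod_i\frac{e^{tz_i}}{2\cosh t}.$$
Conditioning her nonnegative payment on $z$ gives (3).

Let $\nu$ be her number of examinations. The variables $\mathbb I(\nu\ge i)$ and $\nu\mathbb I(\nu<i)$ do not depend on $z_i,\dots,z_k$. This settles $k=1$. In general it gives
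$$\frac{\mathrm d}{\mathrm dt}\mathbb E\nu=\mathbb E\Big[\nu\sum_{i\le\nu}(z_i-b)\Big],\qquad \mathbb E\Big[\Big(\sum_{i\le\nu}(z_i-b)\Big)^2\Big]=(1-b^2)\mathbb E\nu.$$
Since $\mathbb E\nu^2\le k\mathbb E\nu$, the Cauchy–Schwarz inequality bounds the derivative by $\sqrt k\,\mathbb E\nu$. Integrating proves the last claim. ∎

Define
$$R=\sup_\tau\frac{\tau D(\tau)}{1+m(\tau)}.$$
The next lemma reduces our lower bounds to one worker and finitely many edges.

**Lemma 4.** Let $\lambda(A)$ be a fixed positive multiple of $R$ or of $1/U_k$. Suppose that the conclusions of Lemma 3 imply
$$\mathbb E[x(b)d(b)]\le\lambda(A)\,\mathbb E[g(b)]\tag{4}$$
for every finitely supported crowd on $[0,\beta]$. Then $C_k(\delta)\ge d(1-2\delta)/\lambda(A)$ for every crowd on $[0,\beta]$ and every $\delta<1/2$. In particular, $P_k\ge1/\lambda(A)$.

*Proof.* Fix a mechanism for a general $A$, and a worker. Let $A_n$ be the empirical distribution of $n$ independent draws from $A$. Almost surely, her functions satisfy Lemma 3 on the support of $A_n$, so (4) holds for $A_n$ when $n$ is large.

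Both expectations in (4) converge by the law of large numbers. By the Glivenko–Cantelli theorem and integration by parts, the tail expectations in $R$ and (1) converge uniformly in $\tau$. The denominators are at least $1$, and $\eta d(m/\eta)$ extends continuously to the compact set $0\le m\le\beta\eta\le\beta$. Hence $\lambda(A_n)\to\lambda(A)$, and (4) holds for $A$.

Sum over workers and apply Lemma 1. Finally, $d(1-2\delta)\sim\log(1/\delta)$. ∎

We now bound any mechanism by a staircase of contracts that become steeper as the edge increases. We use one of two families of curves:

- **(a)** for $k=1$, let $H(\sigma,b)=1+\sigma b$ and $\gamma(b)=1$;
- **(b)** for any $k$, let $H(\sigma,b)=(1-b^2)^{k/2}e^{\sigma t(b)}$ and $\gamma(b)=e^{\sqrt k\,t(b)}$.

**Lemma 5.** Let $A$ be finitely supported, let the conclusions of Lemma 3 hold, and put $u=\max_sg_s(0)$. For each $\lambda>0$ there are support points $0<s_1<\dots<s_n$, possibly none, and numbers $0=\sigma_0\le\sigma_1<\dots<\sigma_n\le k$ such that
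$$\mathbb E[xd-\lambda g]\le u\Big\{\gamma(\beta)\sum_{i=1}^n\big[H(\sigma_i,s_i)-H(\sigma_{i-1},s_i)\big]D(s_i)-\lambda\,\mathbb E H(\bar\sigma(b),b)\Big\}.\tag{5}$$
Here $\bar\sigma=0$ below $s_1$ and $\bar\sigma=\sigma_i$ on $[s_i,s_{i+1})$, with $s_{n+1}=\infty$.

*Proof.* If $u=0$, then $g=x=0$ by (3) and (2). Assume $u>0$. For a support point $s>0$, these two relations give
$$H(0,s)\le1\le g(s)/u\le(1+s)^k=H(k,s).$$
So there is a unique $\sigma(s)\in[0,k]$ with $g(s)=uH(\sigma(s),s)$. We claim that
$$g_s(b)\ge uH(\sigma(s),b)\quad\text{for }b\ge s.\tag{6}$$
In case (a), the difference of the two sides is affine, nonpositive at $0$, and zero at $s$. In case (b), equation (3) reads
$$g_s(b)=(1-b^2)^{k/2}\sum_ip_{s,i}e^{(2i-k)t(b)}.$$
The weights $p_{s,i}/u$ sum to at most $1$. Jensen's inequality for the power $t(b)/t(s)\ge1$, with the missing weight placed on the value zero, gives (6).

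Let $s_1$ be the smallest support point with $d(s_1)>\lambda$, and take $n=0$ if there is none. Let $s_{i+1}$ be the smallest support point above $s_i$ with $\sigma(s_{i+1})>\sigma(s_i)$. Put $\sigma_i=\sigma(s_i)$ and
$$X_i=u\sum_{l\le i}\big[H(\sigma_l,s_l)-H(\sigma_{l-1},s_l)\big].$$

We show by induction that $x(s_i)\le\gamma(s_i)X_i$. The second part of (2) gives $x(s_1)\le g(s_1)-u\le X_1$. For $i>1$, the first part of (2), together with (6) and the growth bound on $x_s$, gives
$$x(s_i)\le x_{s_{i-1}}(s_i)+g(s_i)-g_{s_{i-1}}(s_i)\le\gamma(s_i)X_{i-1}+(X_i-X_{i-1})\le\gamma(s_i)X_i.$$

Take a support point $b\in[s_i,s_{i+1})$. Then $\sigma(b)\le\sigma_i$, so $g(b)\le uH(\sigma_i,b)\le g_{s_i}(b)$. By (2),
$$x(b)\le x_{s_i}(b)\le\gamma(\beta)X_i,\qquad g(b)-x(b)\ge uH(\sigma_i,b)-\gamma(\beta)X_i.$$
Since $d(b)>\lambda$,
$$xd-\lambda g=x(d-\lambda)-\lambda(g-x)\le\gamma(\beta)X_id(b)-\lambda uH(\sigma_i,b).$$
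At support points below $s_1$ we have $d\le\lambda$, so $xd-\lambda g\le-\lambda u\le-\lambda uH(0,b)$. Taking expectations gives (5). ∎

**Theorem 1.** For every crowd,
$$P_1=\inf_\tau\frac{1+m(\tau)}{\tau D(\tau)}=\frac1R.$$
The weighted mechanisms approach this price without gold tasks. Moreover, $C_1(\delta)\ge d(1-2\delta)/R$ for every $\delta<1/2$.

*Proof.* Lemma 2 gives $P_1\le1/R$. For the converse, apply Lemma 5(a) with $\lambda=R$. Since $\mathbb E H(\bar\sigma(b),b)=1+\sum_i(\sigma_i-\sigma_{i-1})m(s_i)$, the expression in braces equals
$$\sum_i(\sigma_i-\sigma_{i-1})\big[s_iD(s_i)-Rm(s_i)\big]-R\le R(\sigma_n-1)\le0.$$
This proves (4), and Lemma 4 finishes the proof. ∎

The theorem shows how to set the payments. For a confidence threshold $T=(1+\tau)/2$, the limiting payments are $1/\tau$ for an unsure answer and $2/\tau$ for an agreeing answer. The threshold is set by the size of the stake, and the ratio of the two payments is always $1/2$.

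## 5 Analysis on the Unsure Mechanisms

The weighted mechanism relies on numerical confidence reports. This section shows that they are worth little. The main step is a moment inequality.

**Lemma 6.** For every crowd and threshold $\tau$,
$$\tau\,\mathbb E[b^2;b\ge\tau]\le\frac{104}{75}\,\sup_{s\ge\tau}\frac{s\,m(s)^2}{\eta(s)}.$$

*Proof.* Both sides are homogeneous of degree three in $(b,\tau)$, so rescale to $\tau=1$. Call the supremum $Q$. Since $2am-a^2\eta\le m^2/\eta$,
$$s\,\mathbb E[2ab-a^2;b\ge s]\le Q\qquad\text{for all }s\ge1\text{ and real }a.$$
We add up instances of this inequality. Give weight $16/15$ to $(s,a)=(1,5/4)$, and density $8/(15s^2)$ to $(s,3s/2)$ for $s\ge5/3$. The total weight is $16/15+8/25=104/75$.

Inside the expectation, the first instance contributes $\frac83b-\frac53$ for $b\ge1$. On $[1,5/3]$ this exceeds $b^2$ by $(b-1)(\frac53-b)\ge0$. For $b\ge5/3$, the other instances contribute
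$$\int_{5/3}^b\frac8{15}\Big(3b-\frac{9s}4\Big)\mathrm ds=b^2-\frac83b+\frac53.$$
The sum is therefore at least $b^2$ for $b\ge1$, and it is zero for $b<1$. ∎

**Theorem 2.** For every crowd on $[0,\beta]$,
$$P_1\le U_1\le\frac{104}{75}\big(1+\log r(\beta)\big)P_1.$$
For every $\beta\in(0,1)$, some crowd on $[0,\beta]$ has $U_1/P_1>1.385$, and some crowd has $U_1/P_1\ge(1+\log r(\beta))/30$.

*Proof.* The first inequality follows from Lemma 2. For the second, fix $\tau$ and put $K=(1+m(\tau))/U_1$. For $s\ge v\ge\tau$, equation (1) with $j=1$ gives
$$2r(v)\frac{s\,m(s)^2}{\eta(s)}\le s\,\eta(s)\,d\Big(\frac{m(s)}{\eta(s)}\Big)\le\frac{1+m(s)}{U_1}\le K.$$
By Lemma 6 at $v$,
$$2\,\mathbb E[b^2;b\ge v]\le\frac{104}{75}\,\frac K{\tau\, r(v)}.$$
Hence
$$D(\tau)=2r(\tau)\mathbb E[b^2;b\ge\tau]+\int_\tau^\beta2\,\mathbb E[b^2;b\ge v]\,r'(v)\,\mathrm dv\le\frac{104}{75}\,\frac K\tau\big(1+\log r(\beta)\big).$$
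Theorem 1 now gives the upper bound.

For the first example, let $Y=1$ with probability $0.836$, and let $\Pr(Y\ge y)=0.164\,(1.6/y)^3$ for $y\ge1.6$. Then $\mathbb EY=1.2296$ and $\mathbb EY^2=2.09552$. The quantity $y\,\mathbb E[Y;Y\ge y]^2/\Pr(Y\ge y)$ is at most $1.2296^2<1.512$ for $y\le1$. For $y>1$ it is at most $2.25\cdot0.164\cdot1.6^3<1.512$. Truncating $Y$ does not increase this quantity.

Take $b=\epsilon\min(Y,M)$. As $\epsilon\to0$, both $r(b)$ and $1+m$ tend uniformly to $1$. Using $\tau=\epsilon$ in Theorem 1 gives
$$\liminf_{\epsilon\to0}\frac{U_1}{P_1}\ge\frac{\mathbb E[\min(Y,M)^2]}{1.512},$$
which exceeds $1.385$ for large $M$.

The last claim is trivial for $\beta<1/2$. Otherwise $M=\ell(\beta)\ge r(\beta)\ge1$. Let $\Pr(\ell(b)\ge y)=1/y$ for $1\le y\le M$. The threshold $\tau=\tanh(1/2)$ gives
$$R\ge\tau^2(1+\log M)/2\ge(1+\log M)/10.$$
Among workers with $\ell(b)\ge y$, at least half have $\ell(b)\le2y$. Their mean error is thus at least $1/(2+2e^{2y})$, so $d(m/\eta)\le\log(2+2e^{2y})\le3y$. As $\eta=1/y$, we get $1/U_1\le3$. ∎

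The factor is below $1.83$ if no worker is more than 90% accurate, and below $2.57$ if none is more than 99% accurate.

We can now say when the unsure option is effective. Let $S$ be the best price of simple aggregation, and put
$$W_1=\sup_\tau\tau^3\eta(\tau),\qquad W_2=\sup_\tau\tau^3\eta(\tau)^2.$$

**Corollary 1.** For every crowd on $[0,\beta]$,
$$W_1\le\frac1{U_1}\le\frac1{P_1}\le6r(\beta)W_1,\qquad W_2\le\frac1S\le18r(\beta)W_2.$$
Thus, along any sequence of crowds with fixed $\beta$, the saving $S/U_1$ is unbounded if and only if $W_1/W_2$ is unbounded. If it is bounded, no mechanism with $k=1$ gives an unbounded saving.

*Proof.* The lower bounds follow from Lemma 2, using $d(b)\ge2b^2$ and $\tau\eta\le m\le1$. For the upper bounds, use $d(b)\le2r(\beta)b^2$ with
$$\mathbb E[b^2;b\ge\tau]=\tau^2\eta(\tau)+\int_\tau^\infty2s\,\eta(s)\,\mathrm ds\le\frac{3W_1}\tau,$$
$$m(\tau)=\tau\eta(\tau)+\int_\tau^\infty\eta(s)\,\mathrm ds\le3\sqrt{W_2/\tau}.\qquad∎$$

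The exponent three explains why the logarithmic loss disappears. If every worker costs the same, workers with edges near $\tau$ supply information of order $\tau^2\eta(\tau)$ per unit cost. When $\eta(\tau)\propto\tau^{-2}$, all scales supply equal amounts, and a single threshold captures only one scale. With incentives, making edge $\tau$ work requires paying every recruited worker about $1/\tau$. Weak workers become more expensive, and the useful contributions form a geometric series.

## 6 Analysis on Workers with Several Tasks

With $k>1$, a mechanism can use contracts of different shapes to separate the workers. Throughout this section we assume $k\beta^2\le1/2$. The standard error of a worker's empirical edge, about $1/\sqrt k$, is then at least of the order of the whole range of edges.

For the upper bound we index workers by $t=\operatorname{artanh}b\in[0,\omega]$, where $\omega=\operatorname{artanh}\beta$. Accordingly, $\eta(s)$ and $D(s)$ refer to the event $t\ge s$. The assumption gives
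$$b\le t\le\tfrac54b,\qquad t^2\le d(b)\le2t^2,\qquad(1-b^2)^{k/2}\ge\tfrac12,\qquad e^{\sqrt k\,\omega}\le e.\tag{7}$$
Put $Z(\sigma,s)=\mathbb E[e^{\sigma t};t\ge s]$ and $V=96/U_k$.

**Lemma 7.** For $s>0$ and $0<\sigma\le k$,
$$(e^{\sigma s}-1)D(s)\le V\big(1+Z(\sigma,s)\big).$$

*Proof.* Take $j=\lceil\sigma\rceil$ and $\tau=\tanh s$ in (1). We have $(1+b)^j\le2e^{\sigma t}$. Since $1-b\ge1/4$ and $(1+b)^j=(1-b^2)^{j/2}e^{jt}$,
$$\frac{\mathrm d}{\mathrm dt}(1+b)^j=j(1-b)(1+b)^j\ge\frac j8e^{jt}.$$
Thus $(1+\tau)^j-1\ge(e^{\sigma s}-1)/8$. Also $d(m/\eta)\ge d(\tau)\ge s^2$. Therefore
$$(e^{\sigma s}-1)s^2\eta(s)\le\frac{16}{U_k}\big(1+Z(\sigma,s)\big).\tag{8}$$
By (7), $D(s)\le2s^2\eta(s)+4\int_s^\infty v\,\eta(v)\,\mathrm dv$. For $v\ge s$ we have $e^{\sigma s}-1\le(s/v)(e^{\sigma v}-1)$ and $Z(\sigma,v)\le Z(\sigma,s)$. Applying (8) at each $v$ proves the lemma, since $16\big(2+4\int_s^\infty sv^{-2}\mathrm dv\big)=96$. ∎

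Now take a staircase from Lemma 5(b), written in the variable $t$. Let $s(\sigma)=s_i$ for $\sigma\in(\sigma_{i-1},\sigma_i]$, and define
$$I=\int_0^{\sigma_n}s(\sigma)e^{\sigma s(\sigma)}D(s(\sigma))\,\mathrm d\sigma,\qquad \Pi=\mathbb E\,e^{\bar\sigma(t)t}\ge1,\qquad L=1+\log\max(1,k\omega).$$
Here $I$ measures the information bought by the staircase, and $\Pi$ measures its payments.

**Lemma 8.** $I=O(V\Pi L)$, with an absolute constant.

*Proof.* Write $s=s(\sigma)$ and $f(\sigma)=(e^{\sigma s}-1)D(s)$. Since $\bar\sigma(t)\ge\sigma$ for $t\ge s$, we have $Z(\sigma,s)\le\Pi$. Lemma 7 then gives $f\le2V\Pi$.

*Step 1: small slopes and small thresholds.* Let $\sigma_*=\min(k,1/\omega)$. For $\sigma\le\sigma_*$, Lemma 7 at $\sigma_*$ gives
$$se^{\sigma s}D(s)\le\frac e{\sigma_*}(e^{\sigma_*s}-1)D(s)\le\frac{e(1+e)V}{\sigma_*}.$$
This range contributes $O(V)$.

For $\sigma>\sigma_*$, the inequality $ye^y\le(1+y)(e^y-1)$ bounds the integrand by $(s+1/\sigma)f$. The term $f/\sigma$ contributes at most $2V\Pi L$. The term $sf$ contributes at most $2V\Pi$ where $s\le1/k$. It remains to bound $\int sf\,\mathrm d\sigma$ over the steps with $s_i>1/k$.

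*Step 2: a balancing slope.* Let $w_i\ge0$ be the unique solution of $Z(w_i,s_i)=1$. These numbers increase with $i$. On step $i$, if $\sigma\ge w_i$, Lemma 7 gives
$$sf\le2VsZ(\sigma,s)\le2V\,\mathbb E[te^{\sigma t};t\ge s(\sigma)].$$
The right side integrates over $[0,\sigma_n]$ to $2V(\Pi-1)$.

If $\sigma<w_i$, apply Lemma 7 at $\sigma'=\min(w_i,k)$. Since $e^{\sigma s}-1\le e^{-(\sigma'-\sigma)s}(e^{\sigma's}-1)$,
$$sf\le2V\big(se^{-(k-\sigma)s}+se^{-(w_i-\sigma)s}\big).$$
The first term in parentheses is at most $\min(\omega,1/(k-\sigma))$, whose integral is at most $L$.

*Step 3: telescoping.* Put $\phi(y,s)=e^{-s\max(y,0)}$, and let $i_0$ be the first index with $s_i>1/k$. The integral of the second term, over the ranges where $\sigma<w_i$, is
$$\sum_{i=i_0}^n\big[\phi(w_i-\sigma_i,s_i)-\phi(w_i-\sigma_{i-1},s_i)\big]\le1+\sum_{i=i_0}^{n-1}(A_i+B_i),$$
where
$$A_i=\phi(w_i-\sigma_i,s_i)-\phi(w_i-\sigma_i,s_{i+1}),$$
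$$B_i=\phi(w_i-\sigma_i,s_{i+1})-\phi(w_{i+1}-\sigma_i,s_{i+1}).$$
As $|\partial\phi/\partial s|\le1/s$, we have $A_i\le\log(s_{i+1}/s_i)$. So $\sum A_i\le L$.

For $B_i$, put $\Delta=w_{i+1}-w_i$. From $1=Z(w_{i+1},s_{i+1})\ge e^{\Delta s_{i+1}}Z(w_i,s_{i+1})$ we get
$$1-e^{-\Delta s_{i+1}}\le Z(w_i,s_i)-Z(w_i,s_{i+1})=\mathbb E[e^{w_it};s_i\le t<s_{i+1}].$$
Also $\phi(w_i-\sigma_i,s_{i+1})e^{w_it}\le e^{\sigma_it}$ for $t<s_{i+1}$. Therefore
$$B_i\le\phi(w_i-\sigma_i,s_{i+1})\big(1-e^{-\Delta s_{i+1}}\big)\le\mathbb E[e^{\sigma_it};s_i\le t<s_{i+1}].$$
Hence $\sum B_i\le\Pi$. Adding the contributions proves the lemma. ∎

**Theorem 3.** There is an absolute constant $C$ such that, whenever $k\beta^2\le1/2$, every crowd on $[0,\beta]$ satisfies
$$P_k\le U_k\le C\log(2+k\beta)\,P_k.$$
For every such $k$ and $\beta$, some crowd on $[0,\beta]$ has $U_k/P_k\ge\frac15\lfloor\log_4(k\beta)\rfloor$. Thus the worst-case ratio is $\Theta(\log(2+k\beta))$.

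*Proof.* For a finitely supported crowd and any $\lambda>0$, Lemma 5(b) and (7) give
$$\mathbb E[xd-\lambda g]\le u\,(eI-\lambda\Pi/2).$$
Lemma 8 holds for every staircase. So the right side is nonpositive for $\lambda=C'L/U_k$, with $C'$ an absolute constant. Lemma 4 gives the upper bound, since $L=O(\log(2+k\beta))$.

For the example we return to the variable $b$. We may assume $n=\lfloor\log_4(k\beta)\rfloor\ge1$, which forces $\beta\le1/8$. For $1\le i\le n$, put
$$b_i=4^i/k,\qquad G_i=(1+b_i)^k,\qquad j_i=k-\lceil1/b_i\rceil.$$
Since $(1+b)^{1/b}\ge2$ and $1+4b\ge(1+b)^2$, we have $G_i\ge16$ and $G_{i+1}\ge16G_i$. Give edge $b_i$ probability $\epsilon/(d(b_i)G_i)$, and give the remaining probability to edge $0$.

Let $b_0=0$. For $\tau\in(b_{i-1},b_i]$, equation (1) and the convexity of $d$ give
$$\rho(j,\tau)\le G_iD(b_i)=\epsilon G_i\sum_{l\ge i}\frac1{G_l}\le\frac{16\epsilon}{15}.$$

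Now take $N=k$, and let each worker choose a flat fee $u$ or one of $n$ contracts. Contract $i$ is a lottery that she wins with probability $\pi_i=uG_i/(4j_i)$, where $u$ is small enough that all $\pi_i\le1$. A loser receives nothing. A winner gets $j_i$ uniformly chosen distinct tasks and is paid $(u/\pi_i)\prod_v(1+a_vy_v)$. This uses the true labels, as the benchmark permits.

By convexity, it is optimal for a winner to examine all her tasks or none. Examining none is worth $u$ before the lottery. For edge $b_i$, choosing contract $l$ and examining all tasks is worth
$$u\big[(1+b_i)^{j_l}-G_l/4\big].$$

- For $l=i$, this is at least $uG_i\big(\frac8{9e}-\frac14\big)>uG_i/16\ge u$.
- For $l<i$, it is at most $uG_i(1+b_i)^{-4/b_i}\le uG_i/16$.
- For $l>i$, it is negative.

So it is an equilibrium for edge $b_i$ to take contract $i$ and work, and for edge $0$ to take the fee. Then $x(b_i)=uG_i/4$, which gives $\mathbb E[xd]=n\epsilon u/4$. Also $\mathbb Eg=u(1+O(\epsilon))$ as $\epsilon\to0$.

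Weight votes under contract $i$ by $\ell(b_i)$, and decide each task when a label first leads by $\log(1/\delta)$. The error is at most $\delta$, and each lead has drift $\mathbb E[xd]/k$ per worker. As in Lemma 2, the price is at most $\mathbb Eg/\mathbb E[xd]$. Thus $U_k/P_k\ge15n/(64+O(\epsilon))\ge n/5$ for small $\epsilon$. ∎

In this range of $k$, testing stages, feedback and menus together gain only a constant factor while $k\beta=O(1)$. Beyond that they can gain a logarithmic factor, and no more.

## 7 Discussion on the Assumptions

The lower bounds on cost hold for every equilibrium, while the upper bounds use the honest one. Like other agreement mechanisms, the unsure mechanism also has uninformative equilibria, such as everyone answering $1$. A worker who does not examine is indifferent between guessing and answering unsure. For $j=1$, a slightly higher unsure payment breaks this tie at an arbitrarily small extra price.

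Exact calibration is not needed for a constant factor when $k=1$. Suppose a worker who believes her edge is $b$ has true edge $a(b)\in[b/K,\min(Kb,\beta)]$, and has correct beliefs about the others. Inequality (4) still holds for the believed quantities with $\lambda=R$. We have $d(a)\le K^2r(\beta)d(b)$, and (3) gives $g_b(a)\ge(1-\beta)g(b)/2$. So every price is at least $(1-\beta)/(2K^2r(\beta)R)$. The unsure mechanism recruits voters of true edge at least $\tau/K$, so its best price is at most $K^2/W_1$. By Corollary 1, the ratio is bounded in terms of $K$ and $\beta$ alone.

Our results do not cover private effort costs, an unknown crowd distribution, or confidence that changes after a task is examined. For $k>1$ they do not cover $k\beta^2>1/2$, where individual accuracies start to become measurable.

## 8 Conclusions

We compared the unsure option with all mechanisms for buying binary labels from calibrated workers with hidden effort and nonnegative payments. For one task per worker, we found the optimal price exactly. The unsure mechanism is within a small factor of it, depending only on the largest accuracy. For up to $1/(2\beta^2)$ tasks per worker, the worst-case gain from any other design is of order $\log(2+k\beta)$. It remains open to find a comparably simple mechanism for workers who stay long enough to be evaluated individually.
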